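# THE EXACT RANGE OF THE BLOCKWISE BOOTSTRAP FOR EMPIRICAL PROCESSES, AND ITS CONVERGENCE WITHOUT A DONSKER THEOREM

Claude

*Autonomous unpublished manuscript*

We determine which block lengths $l\to\infty$ guarantee the Gaussian limit of the blockwise bootstrapped empirical process, for two classes of stationary sequences with continuous marginals. Under the two moment conditions of Peligrad (1998), the exact range of nondecreasing block lengths for convergence in probability is $l=o(n^{2/5})$. For associated sequences whose indicator covariances have tail sums uniformly $O(m^{-\gamma})$, $0<\gamma\le 1/2$, it is $l=o(n^{1/(2-2\gamma)})$. If, in addition, $l$ is constant between powers of two, almost sure convergence is decided by a series test. The empirical process of an associated sequence converges when these tail sums are $o(m^{-1/2})$, and $o$ cannot be replaced by $O$. In particular, there is an associated sequence whose bootstrap converges in probability to the expected Gaussian process for every $l\to\infty$ with $l=o(n)$, although its empirical process is not tight and bootstrap bands of nominal level 99% have asymptotic coverage below 1%.

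*AMS subject classifications.* Primary 60F17, 62G09; secondary 60G10, 62G30.

*Key words and phrases.* Block bootstrap, empirical process, associated sequences, block length, tightness, triplewise independence.

## 0. Introduction.

For independent observations, Giné and Zinn (1990) showed that the bootstrapped empirical process has a Gaussian limit in probability exactly when the empirical process has one. For stationary observations one resamples blocks of length $l$, following Künsch (1989) and Liu and Singh (1992). Limit theorems for the resulting process under mixing conditions are due to Naik-Nimbalkar and Rajarshi (1994), Bühlmann (1994) and Radulović (1996), among others.

Peligrad (1998) replaced mixing by two moment conditions, (1.2) and (1.3) below, and obtained almost sure convergence for block lengths between $n^h$ and $n^{1/3-a}$, where $a,h>0$. Her approach was continued by El Ktaibi and Ivanoff (2019). She also noticed that, for strongly mixing and for associated sequences, her assumptions were weaker than those then known to give convergence of the empirical process itself. This raises two questions. How long may the blocks be under her conditions? And does the bootstrap really need less than the empirical process does?

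For strong mixing the gap disappeared when Rio (2000) proved the empirical central limit theorem at her mixing rate. For associated sequences, the results of Yu (1993) and Shao and Yu (1996) were improved by Louhichi (2000), who assumed $\operatorname{cov}(F(X_0),F(X_i))=O(i^{-a})$ with $a>4$. In terms of the covariances of indicators, which are the quantities in Peligrad's condition, the best result we know is that of Demichev (2015). His argument needs these to be uniformly $O(i^{-a})$ with $a>(5+\sqrt{17})/4$.

We answer both questions for conditions (1.2) and (1.3). The exponent $1/3$ can be raised to $2/5$ and no further. Under association, (1.3) is not needed and we again find the exact range. For the empirical process of an associated sequence, indicator covariances of order $i^{-a}$ with $a>3/2$ suffice. At $a=3/2$ tightness may fail, and yet the bootstrap always converges in probability, for every $l\to\infty$ with $l=o(n)$. So the gap is real, and no such choice of block length reveals it in the limit. The closest earlier example is in Peligrad's Remark 2.1. It concerns the mean of the pairwise independent sequence of Bradley (1989), with blocks shorter than $n^{1/2}$.

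The convergence results rest on a chaining inequality in which the fine scales enter only through deficits of observations. In a block of length $l$, an interval of probability $w$ can have an excess of order $l$, but a deficit of at most $lw$.

## 1. Notations.

Throughout, $\{X_i\}_{i\in\mathbb Z}$ is strictly stationary, with values in $[0,1]$ and a continuous distribution function $F$. The letters $I,J$ denote intervals $(s,t]\subset(0,1]$. A signed measure $\mu$ is identified with the function $\mu(t)=\mu((0,t])$, and $\|\mu\|=\sup_t|\mu(t)|$. For an interval $A$ of integers put
$$S_A(I)=\sum_{i\in A}\big(1_I(X_i)-F(I)\big),\qquad S_m=S_{[1,m]},\qquad Y_i=S_{[i,i+l-1]} .$$
The empirical process is $B_n=S_n/\sqrt n$.

We use the circular scheme of Politis and Romano (1992). Let $l=l_n\le n$ and $k=\lfloor n/l\rfloor$. Let $\tilde Y_i$ be defined like $Y_i$, with $X_{n+a}$ replaced by $X_a$. With $T_1,\dots,T_k$ independent, uniform on $\{1,\dots,n\}$ and independent of the data, put
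$$B_n^*=\frac1{\sqrt{kl}}\sum_{j=1}^k\Big(\tilde Y_{T_j}-\frac ln S_n\Big).\tag{1.1}$$
For $n=kl$ this is the process studied by Peligrad. The symbols $P^*,E^*$ refer to the resampling, given the data.

DEFINITION 1.1. The sequence $\{l_n\}$ is *admissible* if $l_n\to\infty$ and $l_n/n\to0$. It is *dyadic* if it is constant on each interval $[2^j,2^{j+1})$.

All block lengths below are admissible. Peligrad's conditions (2.9) and (2.10) are that, for some $\gamma>0$ and all $I$,
$$\Big|\sum_{i=m}^{m'}\operatorname{cov}\big(1_I(X_0),1_I(X_i)\big)\Big|\le C_1m^{-\gamma},\qquad 1\le m\le m',\tag{1.2}$$
$$\operatorname{var}\Big(\sum_{i=1}^mY_i(I)^2\Big)\le C_2\,m\,l^4,\qquad l=l_n,\quad 1\le m\le n.\tag{1.3}$$

Under (1.2), every partial sum over $|i|\le j$ of the series $\sigma^2(I)=\sum_{i\in\mathbb Z}\operatorname{cov}(1_I(X_0),1_I(X_i))$ is at most $2MF(I)+2C_1M^{-\gamma}$, for any integer $M\geq1$. The Cesàro means of these partial sums are $ES_m(I)^2/m$. Optimizing in $M$ gives
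$$ES_m(I)^2\le C_0\,m\,F(I)^\theta,\qquad ES_m(I)^2/m\to\sigma^2(I),\qquad\theta=\frac{\gamma}{1+\gamma}.\tag{1.4}$$
Let $B$ be the centered Gaussian process with $B(0)=0$ and $E(B(t)-B(s))^2=\sigma^2((s,t])$. By (1.4) and Gaussian chaining, $B$ has a continuous version, and $E\|B\|$ is bounded in terms of $\gamma$ and $C_1$ alone.

The sign $\Rightarrow$ denotes weak convergence in $D[0,1]$. We say that $B_n^*\Rightarrow B$ *almost surely* if this holds under $P^*$ for almost every trajectory. We say that it holds *in probability* if every subsequence has a further subsequence along which it holds almost surely.

DEFINITION 1.2. The sequence $\{X_i\}$ is *associated* if any two bounded coordinatewise nondecreasing functions of finitely many of its terms have nonnegative covariance. In that case we put
$$H_i(s,t)=\operatorname{cov}(1\{X_0\le s\},1\{X_i\le t\})\ge0,\qquad u(m)=\sup_{s,t}\sum_{i\ge m}H_i(s,t).$$

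The covariance in (1.2) equals $H_i(s,s)+H_i(t,t)-H_i(s,t)-H_i(t,s)$, and it reduces to $H_i(t,t)$ when $s=0$. Hence, under association, (1.2) is equivalent to $u(m)=O(m^{-\gamma})$.

We write $a\ll b$ for $a\le Cb$, where $C$ does not depend on the sample size, interval, scale or threshold under consideration. Also $x^-=\max(-x,0)$ and $\langle\rho\rangle=\min(\rho,1/\rho)$. For each $s>0$, the sum $\sum_{r\ge0}\langle a2^{-r}\rangle^s$ is bounded uniformly in $a>0$.

The theorems are stated in Section 2. Section 3 deals with a fixed trajectory, Section 4 proves the convergence statements and Section 5 constructs the examples.

## 2. Results.

We begin with the moment conditions alone.

THEOREM 2.1. *Let $\{l_n\}$ be admissible and nondecreasing. Consider all stationary sequences satisfying (1.3) and, for some $\gamma>0$, (1.2).*

(i) *$B_n^*\Rightarrow B$ in probability for all of them if and only if $l_n=o(n^{2/5})$.*

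(ii) *If $\{l_n\}$ is dyadic, then $B_n^*\Rightarrow B$ almost surely for all of them if and only if*
$$\sum_j 2^{-j}\,l_{2^j}^{5/2}<\infty .$$

*The counterexamples are ergodic, uniformly distributed and triplewise independent.*

REMARK 2.1. Monotonicity of $l_n$ is not used for sufficiency. The range includes the customary order $n^{1/3}$, which Peligrad's Theorem 2.2 excludes. In the counterexamples the left side of (1.2) vanishes, so a larger $\gamma$ does not enlarge the range.

Under association the range does depend on $\gamma$.

THEOREM 2.2. *Let $0<\gamma\le1/2$ and let $\{l_n\}$ be admissible. Consider all stationary associated sequences with $u(m)=O(m^{-\gamma})$.*

(i) *$B_n^*\Rightarrow B$ in probability for all of them if and only if $l_n=o(n^{1/(2-2\gamma)})$. For $\gamma=1/2$ this covers every admissible $\{l_n\}$.*

(ii) *If $\{l_n\}$ is dyadic, then $B_n^*\Rightarrow B$ almost surely for all of them if and only if*
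$$\sum_j2^{-j/2}\,l_{2^j}^{1-\gamma}<\infty .$$

REMARK 2.2. Peligrad's Theorem 2.4 assumes a continuous bounded density and $\sum_{i\ge m}\operatorname{cov}^{1/3}(X_0,X_i)=O(m^{-\gamma})$. By her Lemma 5.2 this implies $u(m)=O(m^{-\gamma})$. Her conclusion therefore extends to dyadic block lengths beyond $n^{1/2}$, however small $\gamma$ is. Our necessity statements concern the condition on $u(m)$, not this stronger assumption.

For all the sequences in Theorem 2.2, the finite-dimensional distributions of $B_n$ converge to those of $B$. This is the central limit theorem for stationary associated vectors with summable covariances [Newman (1980); Burton, Dabrowski and Dehling (1986)]. Tightness is another matter.

Let $q_n^*(\alpha)$ be the $(1-\alpha)$-quantile of $\|B_n^*\|$ under $P^*$. The bootstrap confidence band contains $F$ exactly when $\|B_n\|\le q_n^*(\alpha)$.

THEOREM 2.3. (i) *If $\{X_i\}$ is associated and $u(m)=o(m^{-1/2})$, then $B_n\Rightarrow B$.*

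(ii) *For every $0<\alpha<1/2$ there is an associated sequence with $\sup_{s,t}H_i(s,t)=O(i^{-3/2})$ such that no subsequence of $\{B_n\}$ is tight. For every admissible $\{l_n\}$ it satisfies*
$$B_n^*\Rightarrow B\ \text{ in probability},\qquad\limsup_nP\big(\|B_n\|\le q_n^*(\alpha)\big)<\alpha .$$

(iii) *There is an associated sequence, with $u(m)=O(m^{-\gamma})$ for every $\gamma<1/2$, such that $\|B_n\|\to\infty$ in probability. It satisfies $B_n^*\Rightarrow B$ almost surely for every admissible dyadic $l_n=O(n^\beta)$, $\beta<1$.*

*The sequences in* (ii) *and* (iii) *are stationary and ergodic, and have a marginal density between $1/2$ and $3/2$.*

REMARK 2.3. In (ii) and (iii) the bootstrap is consistent for every finite-dimensional distribution of $B_n$. In (iii), for the stated block lengths, the coverage of the band tends to zero at every nominal level.

## 3. Preliminary results.

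In Sections 3 and 4 we assume (1.2) and take $F(t)=t$. This costs nothing, since passing to $F(X_i)$ preserves our hypotheses and the original processes are recovered by composition with $F$. The basic consequence is
$$S_A(I)\ge-|A|\,|I|.\tag{3.1}$$
Fix $p=4\lceil2/\theta\rceil+4$. Let $\mathcal D_r$ be the partition of $(0,1]$ into intervals of length $2^{-r}$, and put
$$\omega_R(\mu)=\max_{J\in\mathcal D_R}\sup_t|\mu(J\cap(0,t])| .$$

The next proof cancels positive against negative mass from fine scales to coarse ones. This device is familiar from matching problems [compare Ajtai, Komlós and Tusnády (1984)].

LEMMA 3.1. *Let each of $\mu_1,\dots,\mu_k$ be a finite positive measure minus $c$ times Lebesgue measure, $c\geq 0$. Let $e_j$ be independent fair signs. Then, with a constant depending only on $p$,*
$$E\,\omega_R\Big(\sum_je_j\mu_j\Big)\ll\bigg[\sum_{J\in\mathcal D_R}\Big(\sum_j\mu_j(J)^2\Big)^{p/2}\bigg]^{1/p}+\sum_{r>R}\bigg[\sum_{I\in\mathcal D_r}\Big(\sum_j(\mu_j(I)^-)^2\Big)^{p/2}\bigg]^{1/p}.$$

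PROOF. If $\nu_j$ are signed measures with total variations $a_j$, then
$$E\Big\|\sum_je_j\nu_j\Big\|^p\ll\Big(\sum_ja_j^2\Big)^{p/2}.\tag{3.2}$$
It is enough to see this for positive measures. Write $\nu_j(t)=a_jP(Z_j\le t)$ and apply Jensen's inequality. Given the $Z_j$, the supremum is bounded by the maximal partial sum of a rearrangement of the $e_ja_j$. The inequalities of Lévy and Khintchine then give (3.2).

Let $\alpha,\beta$ be positive measures with masses $a,b$. Put $\tau=(1-b/a)\alpha$ if $a>b$, $\tau=-(1-a/b)\beta$ if $a<b$, and $\tau=0$ otherwise. Then $\alpha-\beta=\tau+\nu$, where $\tau$ has constant sign and $\nu$ has mass zero and total variation at most $2b$.

Fix $M>R$ and $\mu=\mu_j$. On each $J\in\mathcal D_M$ apply this splitting to $\mu|_J$, with $b=c2^{-M}$, obtaining $\tau_J$ and $\nu_J$. Then proceed upward to level $R$. If $J$ has halves $J',J''$, apply the splitting to the positive and negative parts of $\tau_{J'}+\tau_{J''}$. By induction $\tau_J$ has constant sign and mass $\mu(J)$. So at these levels $\nu_J$ has total variation at most $2\mu(J')^-+2\mu(J'')^-$. Moreover
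$$\mu=\sum_{J\in\mathcal D_R}\tau_J+\sum_{r=R}^M\sum_{J\in\mathcal D_r}\nu_J .$$
The function $\nu_J(t)$ vanishes outside $J$. Hence
$$\omega_R\Big(\sum_je_j\mu_j\Big)\le\max_{J\in\mathcal D_R}\Big\|\sum_je_j\tau_{j,J}\Big\|+\sum_{r=R}^M\max_{J\in\mathcal D_r}\Big\|\sum_je_j\nu_{j,J}\Big\|.$$
Bound each maximum by the $\ell^p$ norm and use (3.2). Level $M$ contributes $O(c\sqrt k\,2^{M/p-M})$, which vanishes as $M\to\infty$. □

Let $N=N_n$ be the power of two with $n<N\le2n$. Define
$$\Delta_n=N^{-1/2}\max\{\|S_A\|:A\subset[1,2N],\ |A|\le l\},\qquad V_n(I)=\frac1{nl}\sum_{i=1}^nY_i(I)^2,$$
$$z_i(I)=\min\Big(\frac{Y_i(I)^-}{\sqrt N},1\Big),\qquad v_n(I)=\frac1l\sum_{i=1}^Nz_i(I)^2,\qquad y_n(I)=\frac1l\sum_{i=1}^Nz_i(I)^p,$$
$$Q_{n,r}=\sum_{I\in\mathcal D_r}\Big[\min\big\{(v_n(I)-C_0|I|^\theta)^+,1\big\}^{p/2}+y_n(I)\Big],\qquad Q_n=\sum_{r\ge0}Q_{n,r}^{1/p}.$$

PROPOSITION 3.1. *Fix a trajectory. Suppose that, along some sequence of $n$, we have $\Delta_n\to0$ and $Q_n\to0$. Suppose also that $V_n(I)\to\sigma^2(I)$ and $lS_n(I)^2/n^2\to0$ along it, for every $I$ with dyadic rational endpoints. Then $B_n^*\Rightarrow B$ along that sequence.*

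PROOF. Fewer than $l$ of the $\tilde Y_i$ differ from $Y_i$, and all have norm at most $2\Delta_n\sqrt N$. Also $N\le4kl$. Thus the normalized summands of (1.1) are $O(\Delta_n)$ in norm, and
$$\operatorname{var}^*B_n^*(I)=V_n(I)+O(\Delta_n^2)-lS_n(I)^2/n^2\to\sigma^2(I).$$
Polarization and Lindeberg's theorem give convergence of the finite-dimensional distributions at dyadic points.

The expected number of selected blocks that wrap around is at most one. By symmetrization,
$$E^*\omega_R(B_n^*)\le 2E^*\omega_R\Big((kl)^{-1/2}\sum_je_jY_{T_j}\Big)+O(\Delta_n).$$
Apply Lemma 3.1 given the $T_j$, then Jensen's inequality, and then Rosenthal's inequality for independent nonnegative variables,
$$E\Big(\sum\zeta_j\Big)^{p/2}\ll\Big(\sum E\zeta_j\Big)^{p/2}+\sum E\zeta_j^{p/2}.$$
Once $\Delta_n\le1/2$, the truncation in $z_i$ is inactive, and we obtain
$$E^*\omega_R(B_n^*)\ll\Delta_n+\Big[\sum_{J\in\mathcal D_R}\big(V_n(J)^{p/2}+\Delta_n^{p-2}V_n(J)\big)\Big]^{1/p}+\sum_{r>R}\Big[\sum_{I\in\mathcal D_r}\big(v_n(I)^{p/2}+y_n(I)\big)\Big]^{1/p}.$$
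Once $Q_n<1$, the truncation in $Q_{n,r}$ is inactive too. The last sum is then $\ll Q_n+\sum_{r>R}2^{-r(\theta/2-1/p)}$. Since $\sigma^2(J)\le C_0|J|^\theta$,
$$\limsup_nE^*\omega_R(B_n^*)\ll2^{-R(\theta/2-1/p)} .$$
This tends to zero as $R\to\infty$. Approximation by step functions on $\mathcal D_R$ finishes the proof [Billingsley (1968), Theorem 4.2]. □

## 4. Proofs of the convergence statements.

For $m\le N$ put
$$\bar z_i(I)=\min\big(|Y_i(I)|/\sqrt N,1\big),\qquad W_{n,m}(I)=\frac1l\sum_{i=1}^m\bar z_i(I)^2 .$$
Note that $v_n(I)\le W_{n,N}(I)$ and, by (1.4), $EW_{n,N}(I)\le C_0|I|^\theta$.

PROPOSITION 4.1. *Suppose that there are positive numbers $\eta_n,a_n$ such that, for every $\varepsilon>0$ and every $I$,*
$$P(\Delta_n>\varepsilon)=O(\eta_n),\tag{4.1}$$
$$EQ_{n,r}\ll\eta_n\big(2^{-r}+\langle a_n2^{-r}\rangle^{1/2}\big),\tag{4.2}$$
$$\max_{m\le N}\operatorname{var}W_{n,m}(I)\ll\eta_n,\qquad l^{-1}E(Y_1(I)^2-N)^+\to0,\tag{4.3}$$
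$$lN^{-2}E\max_{m\le N}S_m(I)^2\ll\eta_n .\tag{4.4}$$
*If $\eta_n\to0$, then $B_n^*\Rightarrow B$ in probability. If $\{l_n\}$ is dyadic and $\sum_j\eta_{2^j}<\infty$, the convergence is almost sure.*

PROOF. By Minkowski's inequality, (4.2) gives $EQ_n^p\ll\eta_n$. By (1.4) and (4.3), $EW_{n,m}(I)=(m/N)(\sigma^2(I)+o(1))$. When $\Delta_n\le1/2$ we have $V_n=(N/n)W_{n,n}$. So if $\eta_n\to0$, the countably many hypotheses of Proposition 3.1 hold in probability, and the first assertion follows by passing to subsequences.

For dyadic $\{l_n\}$, the pair $(N,l)$ is constant for $2^j\le n<2^{j+1}$. By the Borel–Cantelli lemma, $\Delta_n$, $Q_n$ and $lN^{-2}\max_{m\le N}S_m(I)^2$ tend to zero almost surely. In the same way $W_{n,\lfloor aN\rfloor}(I)\to a\sigma^2(I)$ almost surely for all rational $a\in[0,1]$. By monotonicity in $a$ this convergence is uniform on $[0,1]$. Hence $V_n(I)\to\sigma^2(I)$, and Proposition 3.1 applies. □

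**4.1. Proof of sufficiency in Theorem 2.1.** Take $\eta_n=l^{5/2}/N+N^{-1/2}$ and $a_n=\sqrt l$. In both parts $l=o(n^{2/5})$, so $\Delta_n\le l/\sqrt N\to0$ and eventually $|Y_i(I)|\le\sqrt N$. This gives (4.1) and the second half of (4.3).

By stationarity, (1.3) extends to $m\le2n$ with a larger constant. Hence $\operatorname{var}W_{n,m}(I)\ll l^2/N$. The Rademacher–Menshov inequality [Móricz, Serfling and Stout (1982)] and (1.4) give $E\max_{m\le N}S_m(I)^2\ll N\log^2N$, and so (4.4).

Let $|I|=w=2^{-r}$ and $\rho=w\sqrt l$. By (3.1), $z_i(I)\le lw/\sqrt N$ and $v_n(I)\le\rho^2$. Therefore $Ey_n(I)\ll w^2l^2/N$, and
$$\min\{(v_n(I)-C_0w^\theta)^+,1\}^{p/2}\le\min(\rho,1)^{p-4}\big(W_{n,N}(I)-EW_{n,N}(I)\big)^2 .$$
There are $1/w=\sqrt l/\rho$ intervals in $\mathcal D_r$, so $EQ_{n,r}\ll(l^{5/2}/N)(w+\langle\rho\rangle)$. This proves (4.2). □

For the rest of this section the sequence is associated and $u(m)\ll m^{-\gamma}$, with $0<\gamma\le1/2$. Put
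$$\bar u(m)=1+\sum_{i=1}^mu(i)\ll m^{1-\gamma}.$$
We use the following inequality [Bulinski and Shashkin (2007), Theorem 1.5.3]. If $\{\xi_a\}$ is associated and square integrable, and $f,g$ have coordinatewise Lipschitz constants $f_a,g_b$, then
$$\big|\operatorname{cov}\big(f(\xi_a,a\in A),g(\xi_b,b\in A')\big)\big|\le\sum_{a\in A}\sum_{b\in A'}f_ag_b\operatorname{cov}(\xi_a,\xi_b).\tag{4.5}$$
The first lemma is a form of Newman's (1980) comparison with independent blocks.

LEMMA 4.1. *Let $A_1,\dots,A_\kappa$ be disjoint intervals of at most $m$ integers each. Let $g$ have Lipschitz constant $L$, and put $Z=\sum_jg(S_{A_j}(I))$. Let $Z'$ be the sum of independent copies of the summands. Suppose that $f(x)=x^2$, or that $f$ is smooth and $f''$ has compact support. Then*
$$|Ef(Z)-Ef(Z')|\le C_fL^2\kappa\,\bar u(m).$$

PROOF. Order the intervals from left to right and write $\zeta_j=g(S_{A_j}(I))$, where $I=(s,t]$. The variables $1\{X_i\le s\}$, $1\{X_i\le t\}$, $i\in\mathbb Z$, form an associated family. By (4.5), for real functions $\phi,\psi$ with Lipschitz constant one,
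$$\Big|\operatorname{cov}\Big(\phi(\zeta_j),\psi\Big(\sum_{j'>j}\zeta_{j'}\Big)\Big)\Big|\le4L^2\bar u(m).$$
This settles $f(x)=x^2$. Applied to sines and cosines, one block at a time, it gives
$$|Ee^{\mathrm ivZ}-Ee^{\mathrm ivZ'}|\le16v^2L^2\kappa\bar u(m).$$
In the second case $f''(x)=\int e^{\mathrm ivx}\varphi(v)\,dv$ with $\varphi$ integrable, so
$$f(x)=f(0)+f'(0)x+\int(1+\mathrm ivx-e^{\mathrm ivx})v^{-2}\varphi(v)\,dv .$$
Since $EZ=EZ'$, the result follows. □

LEMMA 4.2. *Let $|I|=w$, $x>0$ and $m=\lceil x/w\rceil$. Then*
$$P(S_M(I)<-x)\ll\Big(\frac{Mw^\theta}{x^2}\Big)^p+\frac M{x^2}\frac{\bar u(m)}m\ll\Big(\frac{Mw^\theta}{x^2}\Big)^p+\frac{Mw^\gamma}{x^{2+\gamma}} .\tag{4.6}$$

PROOF. By (3.1) we may assume $x<Mw$. Put $y=x/(2p)$. If $y<w$, then $m\le2p$ and Chebyshev's inequality suffices.

Otherwise let $m'=\lfloor y/w\rfloor$, so that $m/(8p)\le m'\le\min(m,M)$. Divide $[1,M]$ into at most $2M/m'$ intervals of length at most $m'$. Apply Lemma 4.1 with $g(v)=v/x$ and a fixed smooth $f$ satisfying $1_{(-\infty,-1]}\le f\le1_{(-\infty,-1/2]}$. This gives
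$$P(S_M(I)<-x)\le P(S'\le-x/2)+O\big(Mx^{-2}\bar u(m)/m\big).$$
Here $S'$ is a sum of independent centered variables, each at least $-y$ by (3.1), with total variance at most $V=C_0Mw^\theta$. Bennett's one-sided inequality yields $P(S'\le-a)\le(eV/(ay))^{a/y}$. Take $a=x/2=py$. □

LEMMA 4.3. *Let $D_{M,R}=\sum_{r>R}\max_{I\in\mathcal D_r}S_M(I)^-$. Then*
$$P(D_{M,R}>x)\ll2^{-R}(M/x^2)^p+M^{2-\gamma}x^{-3},\tag{4.7}$$
$$P(\|S_M\|>x)\ll M^{2-\gamma}x^{-3}.\tag{4.8}$$
*If $u(m)=o(m^{-1/2})$, the last term of (4.7) can be replaced by $o(M^{3/2})x^{-3}$.*

PROOF. For $r>R$ put $w=2^{-r}$, $\rho=Mw/x$ and
$$x_r=cx\big(w^{\theta/4}+\langle\rho\rangle^{1/24}\big),$$
where $c=c(\theta)\le1$ is so small that $\sum_rx_r\le x$. If $D_{M,R}>x$, then $S_M(I)<-x_r$ for some $r>R$ and $I\in\mathcal D_r$. By (3.1) this requires $x_r<\rho x$, and hence $\rho\ge c^2$.

Sum (4.6) over these intervals. The first terms contribute
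$$\ll\sum_{r>R}w^{p\theta/2-1}(M/x^2)^p\le2^{-R}(M/x^2)^p.$$
For the second terms, observe that for $0<g\le3/4$,
$$\sum_{r:\,\rho\ge c^2}\frac1w\,\frac{Mw^g}{x_r^{2+g}}\ll\frac{M^{2-g}}{x^3}\sum_{r:\,\rho\ge c^2}\rho^{g-1}\langle\rho\rangle^{-1/8}\ll\frac{M^{2-g}}{x^3}.$$
The choice $g=\gamma$ proves (4.7). If $u(m)=o(m^{-1/2})$, then $\bar u(m)/m\le\varepsilon m^{-1/2}+C_\varepsilon m^{-3/4}$ for every $\varepsilon>0$. The choices $g=1/2$ and $g=3/4$ then give the last assertion.

A dyadic rational interior to $J\in\mathcal D_R$ cuts $J$ into two parts. Each part is a disjoint union of dyadic intervals, at most one from each level $r>R$. So each part has $S_M$-measure at least $-D_{M,R}$. By right continuity,
$$\omega_R(S_M)\le\max_{J\in\mathcal D_R}|S_M(J)|+D_{M,R}.\tag{4.9}$$
In particular $\|S_M\|\le D_{M,0}$. For $x\ge\sqrt M$, (4.8) now follows from (4.7), because $\gamma\le1/2$. For smaller $x$ it is trivial. □

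**4.2. Proof of Theorem 2.3(i).** The finite-dimensional distributions converge, so $\max_{J\in\mathcal D_R}|B_n(J)|$ converges in law to $\max_{J\in\mathcal D_R}|B(J)|$. The latter tends to zero as $R\to\infty$. By Lemma 4.3,
$$\limsup_nP(D_{n,R}>\varepsilon\sqrt n)\ll2^{-R}\varepsilon^{-2p}.$$
Now (4.9) gives asymptotic equicontinuity. □

**4.3. Proof of sufficiency in Theorem 2.2.** Put
$$\delta=l^{1-\gamma}/\sqrt N,\qquad\eta_n=\delta+N^{-\gamma/2},\qquad a_n=l/\sqrt N,\qquad\kappa=\lceil N/l\rceil.$$
Note that $l/N\le(l/N)^{1/2}\le\delta$. We verify the hypotheses of Proposition 4.1.

*Condition* (4.1). Each $A$ in the definition of $\Delta_n$ is a disjoint union of integer intervals $((i-1)2^b,i2^b]$ with $2^b\le l$, at most two for each $b$. Assign to length $2^b$ the threshold $c\varepsilon\sqrt N(2^b/l)^{1/12}$, with $c$ a small absolute constant. By (4.8),
$$P(\Delta_n>\varepsilon)\ll\sum_{2^b\le l}\frac N{2^b}\,\frac{2^{b(2-\gamma)}}{\varepsilon^3N^{3/2}}\Big(\frac l{2^b}\Big)^{1/4}\ll\varepsilon^{-3}\delta .$$

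*Condition* (4.4). Partial sums of centered associated variables satisfy $E(\max_{m\le N}S_m)^2\le ES_N^2$ [Newman and Wright (1981)]. Applied to $\pm S_m(s)$ and $\pm S_m(t)$, this bounds the left side of (4.4) by $O(l/N)$.

*Condition* (4.3). Since $Y_1((0,t])=-Y_1((t,1])$, Lemma 4.2 gives, for every $I$,
$$P(|Y_1(I)|>x)\ll(l/x^2)^p+lx^{-2-\gamma}.$$
Integrating this bound over $x>\sqrt N$ gives the second half of (4.3). Integrating over $x\le\sqrt N$, with the first term capped at one, gives
$$\kappa E\bar z_1(I)^4\ll l/N+N^{-\gamma/2}\le\eta_n.\tag{4.10}$$
Group the indices $i$ by their residues modulo $l$. This writes $W_{n,m}(I)$ as an average of $l$ sums, each over at most $\kappa$ disjoint blocks. On the range of $Y_i(I)$, the function giving $\bar z_i(I)^2$ has Lipschitz constant $2\min(1,a_n)/\sqrt N$. By Lemma 4.1, each of these sums has variance
$$\ll\kappa E\bar z_1(I)^4+\min(1,a_n)^2l^{-\gamma}\ll\eta_n+a_n^\gamma l^{-\gamma}\ll\eta_n .$$
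The same bound holds for their average.

*Condition* (4.2). Let $|I|=w=2^{-r}$, $\rho=a_nw$ and $b=\min(\rho,1)$. Write $z=z_1(I)$. Then $z\le b$ by (3.1), and $l^{-\gamma}=\delta w/\rho$. Integrating (4.6) over $x\le b\sqrt N$, we get
$$Ey_n(I)\le\kappa Ez^p\ll\kappa\Big(\frac{lw^\theta}N\Big)^{p/2}+\rho^\gamma l^{-\gamma}b^{p-2-\gamma}\ll\delta w\big(w+\langle\rho\rangle^{1/2}\big).\tag{4.11}$$

Choose a smooth convex $f$, with $f''$ compactly supported, such that $\min(|x|,1)^{p/2}\le f(x)\le|x|^{p/2}$. One is obtained by multiplying the second derivative of the even power $x^{p/2}$ by a cutoff.

As before, $v_n(I)-Ev_n(I)$ is an average of $l$ centered sums over disjoint blocks. The Lipschitz constant is now $2b/\sqrt N$. Convexity, Lemma 4.1 and Rosenthal's inequality give
$$Ef\big(v_n(I)-Ev_n(I)\big)\ll(\kappa Ez^4)^{p/4}+\kappa Ez^p+b^2l^{-\gamma}.$$
The last term equals $\delta w\langle\rho\rangle$, and the middle one is bounded in (4.11). By (1.4), (4.10) and the choice of $p$,
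$$(\kappa Ez^4)^{p/4}\le(\kappa Ez^2)^{p/4-1}\,\kappa E\bar z_1(I)^4\ll w^2\eta_n .$$
Since $Ev_n(I)\le C_0w^\theta$, summation over the $1/w$ intervals of $\mathcal D_r$ proves (4.2). □

## 5. Proofs of the negative statements.

Two elementary lemmas serve both constructions.

LEMMA 5.1. *Let $\delta(n)=l_n^an^{-b}$, with $a,b>0$. Assume either* (I) *$\limsup\delta(n)>0$, or* (II) *$\{l_n\}$ is dyadic and $\sum_j\delta(2^j)=\infty$. Then there are distinct integers $n_j$ such that $\ell_j=l_{n_j}$ and $\delta_j=\min(\delta(n_j),1)$ satisfy $\ell_{j+1}\ge4\ell_j$, and*
$$\inf_j\delta_j>0\ \text{ in case (I)},\qquad\sum_j\delta_j=\infty\ \text{ in case (II)}.$$
*If $\{l_n\}$ is nondecreasing, we can also have $n_{j+1}\ge2n_j$.*

PROOF. In case (I) take a sparse subsequence. In case (II) classify the powers of two, $n$, by the value of $\lfloor\log_2l_n\rfloor$. The sum of $\delta(n)$ over a class is at most a constant times its first term. So divergence survives if we keep only the first member of each class. It also survives if we then keep only the classes whose value has a suitable residue modulo 3. Order what remains by block length. □

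Call events $E_j$ *obstructions* if, for every trajectory, $B^*_{n_j}\Rightarrow B$ fails along each infinite set of $j$ for which $E_j$ occurs.

LEMMA 5.2. *Let $E_j$ be obstructions. Let $\Omega_j$ be independent events with $P(\Omega_j)\gg\delta_j$ and $P(E_j\mid\Omega_j)\ge1/2$ for large $j$. Then $B_n^*\Rightarrow B$ does not hold in probability in case* (I), *and does not hold almost surely in case* (II).

PROOF. The events $E_j'=E_j\cap\Omega_j$ satisfy $\sum P(E_j')=\infty$ and $P(E_i'\cap E_j')\le4P(E_i')P(E_j')$ for large $i\ne j$. By the lemma of Kochen and Stone (1964), infinitely many occur with probability at least $1/4$. In case (I) this applies to every subsequence as well. □

**5.1. Proof of necessity in Theorem 2.1.** Apply Lemma 5.1 with $\delta(n)=l_n^{5/2}/n$. Define $w_j=2^{-r_j}$ and $\pi_j$ by
$$\tfrac1{16}\ell_j^{-1/2}<w_j\le\tfrac18\ell_j^{-1/2},\qquad\pi_j=\delta_jw_j .$$
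The integers $r_j$ increase strictly, and $\pi_jw_j^4\le1/n_j$.

*The construction.* We generate the binary digits of all the $X_i$, one level at a time. The signs $s_i^0,\dots,s_i^{r-1}$ determine the interval of $\mathcal D_r$ containing $X_i$, and $s_i^r=\pm1$ selects one of its halves. Let $\mathcal F_r$ be generated by the randomness used at levels below $r$. If $r$ is not one of the $r_j$, the $s_i^r$ are new independent fair signs. For $r=r_j$ we take the following steps, with new randomness.

1. Place a cut between each pair of consecutive integers, independently with probability $1/n_j$. This divides $\mathbb Z$ into *runs*. Divide each run, starting from the left, into *pieces* of length $4\ell_j$, the last possibly shorter.

2. Independently for each run and each $J\in\mathcal D_r$, declare $J$ *active* in that run with probability $\pi_j$.

3. A *group* consists of the times $i$ of one piece at which $X_i$ lies in a given $J\in\mathcal D_r$. Consider a group of size $M$, with $2\le M\le1/(2w_j)$. If $J$ is active, tie all members of the group to have equal signs. If $J$ is not active, then with probability $\pi_j/((1-\pi_j)q_M)$ choose a uniformly random maximal matching of the group, and tie each matched pair to have opposite signs. Here $q_M\ge1/M\geq 2w_j$ is the probability that such a matching contains a given pair, so the stated probability is at most one. These choices are independent for different groups, and no other ties are made.

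4. Subject to the ties, choose the signs independently and fairly.

The sequence is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

Condition on $\mathcal F_r$ and the cuts. Any two times are tied with equal signs and with opposite signs with the same probability, which is $\pi_j$ or $0$. Products of two distinct signs therefore have mean zero. Products of an odd number of signs have mean zero by symmetry. By induction on the level, the $X_i$ are uniform and triplewise independent. In particular (1.2) holds.

Under the same conditioning, let $\chi$ be the mean of a product of four distinct signs. A configuration of ties contributes to $\chi$ only if the first time is tied to one of the other three. Hence $|\chi|\le6\pi_j$. Each pattern of the four signs has conditional probability $(1\pm\chi)/16$. Since $\sum\pi_j<\infty$, for distinct times and any $J_1,\dots,J_4\in\mathcal D_r$ we get
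$$P(X_{i_1}\in J_1,\dots,X_{i_4}\in J_4)\ll2^{-4r}.\tag{5.1}$$

*Verification of* (1.3). Let $\xi_i=1_I(X_i)-|I|$. We claim that, for all $d\ge0$,
$$\Big(\operatorname{var}\sum_{i=1}^m\xi_i\xi_{i+d}\Big)^{1/2}\ll\sqrt m\,\big(1+\#\{j:n_j\le m,\ d<4\ell_j\}\big).\tag{5.2}$$
For $d=0$ this follows from pairwise independence, so let $d\ge1$.

For $J\in\mathcal D_r$ let $\psi_J$ be the Haar function with $\psi_J(X_i)=1_J(X_i)s_i^r$. The Haar series of $1_I-|I|$ converges in $L^4$. Its coefficients are bounded by one, and at most two are nonzero at each level. So it suffices to estimate
$$\Sigma=\sum_{i=1}^m\psi_J(X_i)\psi_{J'}(X_{i+d}),\qquad J\in\mathcal D_r,\quad J'\in\mathcal D_{r'},$$
in $L^2$, and to add the bounds over $r$ and $r'$.

The diagonal terms of $E\Sigma^2$ add up to $m2^{-r-r'}$. Consider an off-diagonal term, with indices $i<i'$. Conditioning on $\mathcal F_{\max(r,r')}$ shows that it vanishes unless $r=r'=r_j$ for some $j$ and the times $i,i+d,i',i'+d$ are distinct. In that case we have two further facts.

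- If $d\ge4\ell_j$ and $i'\ge i+4\ell_j$, then $i$ shares a piece with none of the other three times. So $\chi=0$.
- If $d<4\ell_j$, $i'>i+4\ell_j$ and a cut separates $i+4\ell_j$ from $i'$, then $s_i^rs_{i+d}^r$ and $s_{i'}^rs_{i'+d}^r$ are conditionally independent and centered. So again $\chi=0$.

The cuts are independent of $\mathcal F_r$, and $v$ consecutive gaps are free of cuts with probability $(1-1/n_j)^v$. By (5.1) and $|\chi|\le6\pi_j$, the off-diagonal terms add up to at most a constant times
$$m\pi_jw_j^4\big(\ell_j+\min(m,n_j)1\{d<4\ell_j\}\big)\le m\big(w_j^3+\min(m/n_j,1)1\{d<4\ell_j\}\big).$$
Take square roots and sum, using $n_{j+1}\ge2n_j$. This proves (5.2).

Now $Y_i(I)^2=\sum_{0\le a,b<l}\xi_{i+a}\xi_{i+b}$. For $l=l_n$ and $m\le n$, (5.2) gives
$$\Big(\operatorname{var}\sum_{i=1}^mY_i(I)^2\Big)^{1/2}\ll\sqrt m\Big(l^2+l\sum_{j:\,n_j\le n}\ell_j\Big)\ll\sqrt m\,l^2,$$
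because these $\ell_j$ grow geometrically and do not exceed $l$. This is (1.3).

*Failure of the bootstrap.* Write $n,l,w$ for $n_j,\ell_j,w_j$. Let $\Omega_j$ be the event that $[1,n]$ lies in one run of level $r_j$ and some interval is active in that run. These events are independent, and $P(\Omega_j)\ge e^{-1}(1-e^{-\delta_j})$.

Condition on cuts and activities for which $\Omega_j$ occurs, and let $J$ be the leftmost active interval. This does not change the law of $\mathcal F_{r_j}$. Call $i$ *good* if the block $[i,i+l-1]$ lies in $[1,n]$ and within one piece, the block contains at least $lw/2$ visits to $J$, and the piece contains at most $1/(2w)$ such visits.

We have $lw\to\infty$ and $4lw\le1/(16w)$. By pairwise independence and the inequalities of Chebyshev and Markov, the proportion of good $i$ is at least $3/4-o_P(1)$.

For a good $i$, all visits of its block to $J$ carry the common sign of their group. These signs are independent and fair, and each piece contains at most $4l=o(n)$ indices. So, with conditional probability $1-o(1)$, the number $Z_i=\int\psi_J\,d\tilde Y_i$ is at least $lw/2$ for at least $n/3$ indices, and at most $-lw/2$ for at least $n/3$ others.

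We use the Kolmogorov–Rogozin inequality [see Petrov (1995)]. Suppose that $k$ i.i.d. variables each give mass at most $2/3$ to every interval of length $\lambda$. Then their sum gives mass $O(\lambda'/(\lambda\sqrt k))$ to every interval of length $\lambda'\ge\lambda$.

Apply it to the $Z_{T_1},\dots,Z_{T_k}$, with $\lambda=lw/2$ and $\lambda'=2\varepsilon\sqrt{kl}$. Since $w\sqrt l>1/16$, for a small absolute $\varepsilon>0$ and large $j$ we obtain $P^*(|\int\psi_J\,dB_n^*|\le\varepsilon)\le1/2$. Hence the events
$$E_j=\Big\{P^*\Big(\sup_{|t-s|\le w_j}|B_{n_j}^*(t)-B_{n_j}^*(s)|\ge\varepsilon/2\Big)\ge1/2\Big\}$$
satisfy $P(E_j\mid\Omega_j)\to1$. They are obstructions, because $B$ is continuous and $w_j\to0$. Lemma 5.2 completes the proof. □

**5.2. A family of associated sequences.** Fix $0<\gamma\le1/2$. Take positive integers $L_j$ and positive numbers $h_j\le1/4$ and $\lambda_j$ such that
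$$L_{j+1}\ge2L_j,\qquad\sum_jL_j^{-\gamma}\le\tfrac18,\qquad L_jh_j^2\ge1,\qquad\lambda_jL_j^2h_j^3\le L_j^{-\gamma}.\tag{5.3}$$
Let $\Pi_j$ be independent Poisson processes on $\mathbb Z\times[1/4,3/4]$. The intensity of $\Pi_j$ is $\lambda_j$ times the product of counting measure and the uniform probability. A point $(a,c)$ of $\Pi_j$ is *alive* at the times $a<i\le a+L_j$, and carries the tent function
$$t\mapsto\tfrac12(h_j-|t-c|)^+.$$
Let $G_i$ be the supremum of all the tents alive at time $i$, or zero if there are none. It has Lipschitz constant $1/2$ and vanishes at $0$ and $1$. With $U_i$ independent uniform variables, independent of the $\Pi_j$, define $X_i$ by
$$X_i+G_i(X_i)=U_i .$$
Thus $X_i\le t$ if and only if $U_i\le t+G_i(t)$. The sequence is a shift-equivariant function of an i.i.d. sequence, and $F(t)=t+EG_0(t)$ has a density between $1/2$ and $3/2$.

LEMMA 5.3. *The sequence $\{X_i\}$ is associated, and*
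$$\sup_{s,t}H_i(s,t)\le\sum_{j:\,L_j>i}\lambda_jL_jh_j^3,\qquad i\ge1.\tag{5.4}$$
*Consequently $u(m)\le C_\gamma m^{-\gamma}$ and $E\|B\|\le C_\gamma$, where $C_\gamma$ depends only on $\gamma$.*

*Now add a fixed point $(a,c)$ to $\Pi_j$, and let $\hat S_A$ be the sums for the modified sequence, still centered by $F$. If $A$ consists of $m$ consecutive times at which this point is alive, then*
$$P\big(\hat S_A(c)<mh_j/8\big)\le C_\gamma\big((mh_j^2)^{-1}+m^{-\gamma}\big).\tag{5.5}$$

PROOF. Take two bounded nondecreasing functions of finitely many $X_i$. Given the Poisson processes, they are nondecreasing in the independent $U_i$, so their conditional covariance is nonnegative. Their conditional means both decrease when points are added. By the Harris–FKG inequality for Poisson processes [Last and Penrose (2017), Theorem 20.4], two such functionals have nonnegative covariance. This proves association.

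For $i\ge1$ we have $H_i(s,t)=\operatorname{cov}(G_0(s),G_i(t))$. Let $\Gamma$ be the supremum of the tents alive at both $0$ and $i$. Then $G_0=\max(\Gamma,G_0')$ and $G_i=\max(\Gamma,G_i')$, where $\Gamma,G_0',G_i'$ come from disjoint parts of the Poisson processes and are independent. So the covariance equals that of the conditional means given $\Gamma$. Moreover
$$0\le E(G_0(s)\mid\Gamma)-EG_0'(s)\le\Gamma(s),$$
and likewise at time $i$. Hence $H_i(s,t)\le\sup_vE\Gamma(v)^2$.

The expected number of points of $\Pi_j$ that are alive at time $0$ and whose tents are positive at $v$ is at most $4\lambda_jL_jh_j$. These tents have height $h_j/2$, and they contribute to $\Gamma$ only if $L_j>i$. This gives (5.4). Summation and (5.3) give the bound on $u(m)$, and hence the bound on $E\|B\|$.

By (5.3), $4\lambda_jL_jh_j\le4L_j^{-\gamma}$. Therefore $P(G_0(c)=0)\ge1/2$, and the same decomposition gives
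$$0\le\operatorname{cov}\big(1\{G_0(c)=0\},1\{G_i(c)=0\}\big)\le P(\Gamma(c)>0)\le C_\gamma i^{-\gamma}.$$
For $i\in A$, the added point changes $G_i(c)$ to $\max(G_i(c),h_j/2)$. Thus
$$\hat S_A(c)\ge S_A(c)+\sum_{i\in A}1\{G_i(c)=0,\ c<U_i\le c+h_j/2\}.$$
The right side has mean at least $mh_j/4$ and variance at most $C_\gamma(m+m^{2-\gamma}h_j^2)$. Chebyshev's inequality gives (5.5). □

We pass from added points to actual ones as follows. Let $\Lambda$ be a set of finite $\Pi_j$-intensity $\mu$, and let $E$ be an event. Suppose that $E$ has probability at least $1-\varepsilon$ after the addition of any fixed point of $\Lambda$ to $\Pi_j$. The Mecke equation [Last and Penrose (2017), Theorem 4.1] expresses the mean of $\Pi_j(\Lambda)1_{E^c}$ as the integral over $\Lambda$ of the probability of $E^c$ after such an addition. Hence
$$P\big(E^c\cap\{\Pi_j(\Lambda)\ge1\}\big)\le\mu\varepsilon.\tag{5.6}$$

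**5.3. Proof of Theorem 2.3(ii) and (iii).** Let $1\le K_j\le2^{j/16}$ and put
$$L_j=2^j,\qquad h_j=K_j2^{-j/2},\qquad\lambda_j=K_j2^{-j},\qquad j\ge j_0 .$$
For large $j_0$, (5.3) holds with $\gamma=1/4$. The constants in Lemma 5.3 are then absolute.

Given a large $n$, choose $j$ with $2^{j-2}\le n<2^{j-1}$. The points $(a,c)$ with $-2^{j-1}<a\le0$ form a set of $\Pi_j$-intensity $K_j/2$, and they are alive throughout $[1,n]$. Also $\sqrt n\,h_j\ge K_j/2$. By (5.5) and (5.6),
$$P(\|B_n\|<K_j/16)\le e^{-K_j/2}+CK_j(K_j^{-2}+n^{-1/4})\le C'/K_j,\tag{5.7}$$
with absolute constants $C,C'$.

For (ii), take $K_j=K$ so large that $C'/K<\alpha$ and $32C_{1/4}/K<\alpha$, and then choose $j_0$. By (5.4), $\sup H_i=O(i^{-3/2})$. Theorem 2.2(i) with $\gamma=1/2$ gives $B_n^*\Rightarrow B$ in probability for every admissible $\{l_n\}$.

By Markov's inequality $P(\|B\|\ge K/32)<\alpha$, so $P(q_n^*(\alpha)\le K/32)\to1$. Together with (5.7), this proves the statement about coverage. A tight subsequence of $\{B_n\}$ would converge to $B$, since the finite-dimensional distributions do. Then (5.7) would give $P(\|B\|\ge K/16)>1-\alpha>\alpha$, a contradiction.

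For (iii), take $K_j=j$. By (5.4), $u(m)=O(m^{-1/2}\log^4m)$, and by (5.7), $\|B_n\|\to\infty$ in probability. Given $\beta<1$, apply the sufficiency part of Theorem 2.2(ii) with a $\gamma<1/2$ for which $\beta(1-\gamma)<1/2$. □

**5.4. Proof of necessity in Theorem 2.2.** Apply Lemma 5.1 with $\delta(n)=l_n^{1-\gamma}/\sqrt n$. Discard the $j$ with $\delta_j\le\ell_j^{-\gamma/2}$, which contribute a finite amount to $\sum\delta_j$. For the others, $\ell_j/\sqrt{n_j}\ge\delta_j\ell_j^\gamma\to\infty$.

Fix $K\ge1$ with $32C_\gamma/K<1/36$, and put
$$L_j=2\ell_j,\qquad h_j=\frac{K\sqrt{n_j}}{\ell_j},\qquad\lambda_j=\frac{\delta_j}{8K^3n_j}.$$
Then $h_j\to0$, $L_jh_j^2\ge1$ and $\lambda_jL_j^2h_j^3\le\ell_j^{-\gamma}/2\le L_j^{-\gamma}$. So (5.3) holds after finitely many more $j$ are discarded. By Lemma 5.3 the resulting sequence is associated, $u(m)=O(m^{-\gamma})$ and $P(\|B\|\ge K/32)<1/36$. The events
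$$E_j=\big\{P^*(\|B_{n_j}^*\|\ge K/32)\ge1/36\big\}$$
are therefore obstructions.

Write $n,l$ for $n_j,\ell_j$. Let $\Lambda_j=\{(a,c):0\le a<n/2\}$ and $\Omega_j=\{\Pi_j(\Lambda_j)\ge1\}$. The intensity $\mu_j$ of $\Lambda_j$ lies between $\delta_j/(16K^3)$ and $1$. So the $\Omega_j$ are independent, with $P(\Omega_j)\ge\mu_j/2\gg\delta_j$. By (5.6) and Lemma 5.2, it remains to show that $E_j$ has probability $1-o(1)$ after the addition of a point $(a,c)\in\Lambda_j$, uniformly in that point.

For large $j$, the $l$ blocks starting at $a+1,\dots,a+l$ lie in $[1,n]$ and within the lifetime of the added point. By (5.5), each of them satisfies $\tilde Y_i(c)\ge K\sqrt n/8$ with probability $1-O(l/n+l^{-\gamma})$.

All but at most $4l$ of the $n$ blocks neither meet that lifetime nor wrap around. They are unaffected by the added point. By (1.4), each of them satisfies $\tilde Y_i(c)\le K\sqrt n/16$ with probability $1-O(l/n)$.

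By Markov's inequality, with probability $1-o(1)$ at least $l/2$ blocks satisfy the first bound and at least $n/2$ satisfy the second. Fix such a sample, and let $T_1',\dots,T_k'$ be a second, independent resampling. The differences
$$\tilde Y_{T_i}(c)-\tilde Y_{T_i'}(c),\qquad1\le i\le k,$$
are independent and symmetric. Each is at least $K\sqrt n/16$ with probability at least $l/(4n)$. So at least one of them is this large with probability at least $1-e^{-1/8}>1/9$.

By Lévy's inequality for the largest summand, their sum has modulus at least $K\sqrt n/16$ with probability at least $1/18$. Divided by $\sqrt{kl}\le\sqrt n$, that sum is the difference of two independent copies of $B_n^*(c)$. Hence $P^*(|B_n^*(c)|\ge K/32)\ge1/36$, and $E_j$ occurs. □

## REFERENCES

AJTAI, M., KOMLÓS, J. and TUSNÁDY, G. (1984). On optimal matchings. *Combinatorica* 4 259–264.

BILLINGSLEY, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

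BRADLEY, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. *Probab. Theory Related Fields* 81 1–10.

BÜHLMANN, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Ann. Statist.* 22 995–1012.

BULINSKI, A. and SHASHKIN, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems.* World Scientific, Singapore.

BURTON, R. M., DABROWSKI, A. R. and DEHLING, H. (1986). An invariance principle for weakly associated random vectors. *Stochastic Process. Appl.* 23 301–306.

DEMICHEV, V. (2015). On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602.

EL KTAIBI, F. and IVANOFF, B. G. (2019). Bootstrapping the empirical distribution of a stationary process with change-point. *Electron. J. Stat.* 13 3572–3612.

GINÉ, E. and ZINN, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* 18 851–869.

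KOCHEN, S. and STONE, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* 8 248–251.

KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17 1217–1241.

LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LIU, R. Y. and SINGH, K. (1992). Moving blocks jackknife and bootstrap capture weak dependence. In *Exploring the Limits of Bootstrap* (R. LePage and L. Billard, eds.) 225–248. Wiley, New York.

LOUHICHI, S. (2000). Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* 36 547–567.

MÓRICZ, F. A., SERFLING, R. J. and STOUT, W. F. (1982). Moment and probability bounds with quasi-superadditive structure for the maximum partial sum. *Ann. Probab.* 10 1032–1040.

NAIK-NIMBALKAR, U. V. and RAJARSHI, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Ann. Statist.* 22 980–994.

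NEWMAN, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74 119–128.

NEWMAN, C. M. and WRIGHT, A. L. (1981). An invariance principle for certain dependent sequences. *Ann. Probab.* 9 671–675.

PELIGRAD, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Ann. Probab.* 26 877–901.

PETROV, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford Univ. Press.

POLITIS, D. N. and ROMANO, J. P. (1992). A circular block-resampling procedure for stationary data. In *Exploring the Limits of Bootstrap* (R. LePage and L. Billard, eds.) 263–270. Wiley, New York.

RADULOVIĆ, D. (1996). The bootstrap for empirical processes based on stationary observations. *Stochastic Process. Appl.* 65 259–279.

RIO, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

SHAO, Q.-M. and YU, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24 2098–2127.

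YU, H. (1993). A Glivenko–Cantelli lemma and weak convergence for empirical processes of associated sequences. *Probab. Theory Related Fields* 95 357–370.
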